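# A Short Proof of the N-BOMP Recovery Guarantee for Kronecker Dictionaries

Claude

*Autonomous unpublished manuscript*

**The N-BOMP algorithm of Caiafa and Cichocki computes block-sparse representations of $N$-way arrays over Kronecker dictionaries. Their main theorem guarantees exact recovery from noiseless data, in $S$ to $NS$ iterations, when $(S\mu)^N<2-(1+(S-1)\mu)^N$. Here $\mu$ is the largest coherence of the column-normalized mode dictionaries, and $S$ is the longest side of the smallest block containing the nonzero coefficients. The algorithm is run with zero tolerance and a size limit that admits this block. In this letter, we give a short, self-contained proof based on one observation: the largest entry of an array is also the largest along each coordinate line through it. The analysis then reduces to a single one-dimensional inequality. The proof avoids an invalid estimate in the original argument and needs only the weaker condition $(2S-1)\mu<1$, which does not depend on $N$ and fails to guarantee recovery if equality is allowed.**

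## 1 Introduction

Greedy algorithms for sparse representation are often analyzed through the coherence $\mu$ of the dictionary. The basic result is that orthogonal matching pursuit (OMP) recovers any $S$-sparse vector from noiseless data when $(2S-1)\mu<1$ (Tropp, 2004). For an $N$-way array whose coefficients fill an $S\times\cdots\times S$ block, this result applies with $S^N$ in place of $S$, which is very restrictive. Caiafa and Cichocki (2013) introduced $N$-way block OMP (N-BOMP) to take advantage of the block structure. Their theorem 1 states that it recovers the coefficients in $S$ to $NS$ iterations if

$$
(S\mu)^N<2-\bigl(1+(S-1)\mu\bigr)^N. \tag{1.1}
$$

Their argument, the only one we know for this theorem, expands the correlations between the residual and the atoms in all $N$ modes at once. It then compares a binomial lower bound at the largest coefficient with an upper bound at the competing positions. That upper bound is justified only at positions lying outside the block in every mode, and it can fail at others (see the appendix).

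We prove the theorem without estimating any product over the modes. We start from the position that the algorithm selects and vary just one of its indices. The other modes are absorbed into coefficients whose values do not matter, and what remains is the vector case.

The ingredients have precedents. The one-dimensional inequality is the standard largest-coefficient estimate for OMP (see Bruckstein, Donoho, & Elad, 2009), which Caiafa and Cichocki's proof also follows. Their proposition 3 notes that the mode-$n$ vectors of a block-sparse signal are sparse. The closest earlier idea is the axis admissibility of Elvira, Gribonval, Soussen, and Herzet (2021). For certain continuous dictionaries, they use a condition along axis-parallel lines to confine OMP to the Cartesian grid generated by the support. Mode-by-mode reasoning also appears in the tensor recovery methods of Friedland, Li, and Schonfeld (2014) and the restricted isometry bounds of He and Joseph (2024). Lu, Wang, Gao, Chen, and Poor (2024) obtain coherence guarantees for a different greedy tensor algorithm, using coherence measures defined jointly over the modes. Our contribution is to apply the one-dimensional reduction to the selection step of N-BOMP.

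Section 2 fixes the notation and recalls the algorithm. Section 3 contains the whole proof. Section 4 shows that the resulting bounds are sharp, and section 5 concludes.

## 2 Notation and Preliminaries

We write $N$-way arrays as $\underline{\mathbf Y}$, matrices as $\mathbf D$, and vectors and multi-indices as $\mathbf d$ and $\mathbf i=(i_1,\dots,i_N)$. All entries are real. The inner product $\langle\cdot,\cdot\rangle$ of two arrays is the sum of the products of corresponding entries, and $\|\cdot\|_F$ is the associated norm. The symbols $\circ$ and $\otimes$ denote the outer and Kronecker products.

**2.1 Kronecker Dictionaries.** For each mode $n=1,\dots,N$, let $\mathbf D_n\in\mathbb R^{I_n\times M_n}$ be a dictionary with unit-norm columns. Its Gram matrix $\mathbf G_n=\mathbf D_n^T\mathbf D_n$ has entries $g_n(i,j)$, with $g_n(i,i)=1$, and its coherence is $\mu_n=\max_{i\ne j}|g_n(i,j)|$. The atoms of the Kronecker dictionary are the arrays $\underline{\mathbf D}_{\mathbf i}=\mathbf D_1(:,i_1)\circ\cdots\circ\mathbf D_N(:,i_N)$. They satisfy

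$$
\langle\underline{\mathbf D}_{\mathbf i},\underline{\mathbf D}_{\mathbf j}\rangle=\prod_{n=1}^N g_n(i_n,j_n). \tag{2.1}
$$

A core array $\underline{\mathbf X}\in\mathbb R^{M_1\times\cdots\times M_N}$ represents the signal given by the Tucker model

$$
\underline{\mathbf Y}=\underline{\mathbf X}\times_1\mathbf D_1\cdots\times_N\mathbf D_N=\sum_{\mathbf i}x_{\mathbf i}\,\underline{\mathbf D}_{\mathbf i}. \tag{2.2}
$$

**2.2 Multiway Block Sparsity.** A block is a Cartesian product of index sets, one for each mode. The indices need not be consecutive. A core is $(S,\dots,S)$-block sparse if its nonzero entries lie in a block with at most $S$ indices per mode.

**Definition 1** *(support block). For a nonzero core $\underline{\mathbf X}$, let $\mathcal J_n=\{i_n: x_{\mathbf i}\neq0\}$ and $S_n=|\mathcal J_n|$. The support block of $\underline{\mathbf X}$ is $\mathcal J=\mathcal J_1\times\cdots\times\mathcal J_N$. It is the smallest block containing all the nonzero entries.*

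**2.3 The N-BOMP Algorithm.** Algorithm 1 restates algorithm 3 of Caiafa and Cichocki (2013) in this notation. We assume exact arithmetic and allow ties in step 3 to be broken arbitrarily.

---

**Algorithm 1: N-BOMP**

**Require:** dictionaries $\mathbf D_1,\dots,\mathbf D_N$, signal $\underline{\mathbf Y}$, size limit $K_{\max}$, tolerance $\epsilon$

1. Set $\mathcal I_n=\emptyset$ for all $n$, $\hat{\underline{\mathbf X}}=\underline{\mathbf 0}$, and $\underline{\mathbf R}=\underline{\mathbf Y}$.
2. **while** $|\mathcal I_1|\cdots|\mathcal I_N|\le K_{\max}$ and $\|\underline{\mathbf R}\|_F>\epsilon$ **do**
3. &emsp;Select $\mathbf j$ maximizing $|\langle\underline{\mathbf R},\underline{\mathbf D}_{\mathbf j}\rangle|$.
4. &emsp;Replace $\mathcal I_n$ by $\mathcal I_n\cup\{j_n\}$ for all $n$.
5. &emsp;Let $\hat{\underline{\mathbf X}}$ minimize $\|\underline{\mathbf Y}-\sum_{\mathbf i}\hat x_{\mathbf i}\underline{\mathbf D}_{\mathbf i}\|_F$ among cores vanishing outside $\mathcal I_1\times\cdots\times\mathcal I_N$.
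6. &emsp;Set $\underline{\mathbf R}=\underline{\mathbf Y}-\sum_{\mathbf i}\hat x_{\mathbf i}\underline{\mathbf D}_{\mathbf i}$.
7. **end while**
8. **return** $\hat{\underline{\mathbf X}}$

---

## 3 Performance Guarantee

Since the proof treats the modes separately, each mode may have its own sparsity and coherence.

**Theorem 1** *(mode-wise guarantee). Let $\underline{\mathbf Y}$ be given by equation 2.2, with unit-norm dictionary columns and a nonzero core $\underline{\mathbf X}$ whose support block has sides $S_1,\dots,S_N$. Suppose that*

$$
(2S_n-1)\mu_n<1\qquad(n=1,\dots,N). \tag{3.1}
$$

*Then N-BOMP, with $\epsilon=0$ and $K_{\max}\ge S_1\cdots S_N$, returns $\underline{\mathbf X}$ after $K$ iterations, where*

$$
\max_n S_n\le K\le 1+\sum_{n=1}^N(S_n-1). \tag{3.2}
$$

**Proof.** *The algorithm stays in the support block.* Suppose that $\mathcal I_n\subseteq\mathcal J_n$ for all $n$ at the start of an iteration, as is true initially. Then $\underline{\mathbf R}=\sum_{\mathbf i\in\mathcal J}z_{\mathbf i}\underline{\mathbf D}_{\mathbf i}$ for some numbers $z_{\mathbf i}$. A nonzero combination of atoms cannot be orthogonal to all of them, so the selected position $\mathbf j$ has $\langle\underline{\mathbf R},\underline{\mathbf D}_{\mathbf j}\rangle\neq0$.

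Fix a mode $n$, and let $f(t)$ be this inner product with $j_n$ replaced by $t$. By step 3, $|f|$ is largest at $t=j_n$. Using equation 2.1 and grouping the terms by their $n$th index, we get

$$
f(t)=\sum_{i\in\mathcal J_n}c_i\,g_n(i,t),
$$

where the $c_i$ do not depend on $t$ and, since $f(j_n)\ne0$, are not all zero. Choose $p\in\mathcal J_n$ with $|c_p|$ largest. If $j_n\notin\mathcal J_n$, the triangle inequality and condition 3.1 give

$$
|f(j_n)|\le S_n\mu_n|c_p|<\bigl(1-(S_n-1)\mu_n\bigr)|c_p|\le|f(p)|, \tag{3.3}
$$

a contradiction. Hence $j_n\in\mathcal J_n$ for every $n$, and the inclusions $\mathcal I_n\subseteq\mathcal J_n$ persist.

*The algorithm stops at the true core.* By least squares, $\underline{\mathbf R}$ is orthogonal to the atoms of the current block. So $\mathbf j$ lies outside that block, and each iteration enlarges at least one $\mathcal I_n$. The loop therefore ends. The size limit is never exceeded, so it ends with $\underline{\mathbf R}=\underline{\mathbf 0}$. The atoms indexed by $\mathcal J$ are linearly independent, because their Gram matrix is the Kronecker product of the matrices $\mathbf G_n(\mathcal J_n,\mathcal J_n)$, each of which is strictly diagonally dominant by condition 3.1 and thus invertible. It follows that $\hat{\underline{\mathbf X}}=\underline{\mathbf X}$, and so $\mathcal I_n=\mathcal J_n$ for all $n$ at the end.

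Each iteration adds at most one index per mode, which gives $K\ge\max_nS_n$. The first adds $N$ indices and each later one adds at least one, which gives $N+K-1\le\sum_nS_n$. ∎

The original guarantee is a special case.

**Corollary 1** *(Caiafa & Cichocki, 2013, theorem 1). Let $\underline{\mathbf Y}$ be given by equation 2.2, with unit-norm dictionary columns and a nonzero $(S,\dots,S)$-block sparse core $\underline{\mathbf X}$. Suppose that condition 1.1 holds with $\mu=\max_n\mu_n$. Then N-BOMP, with $\epsilon=0$ and $K_{\max}\ge S^N$, returns $\underline{\mathbf X}$ after $K\le N(S-1)+1\le NS$ iterations. If $S$ is the actual block size, that is, $S=\max_nS_n$, then also $K\ge S$.*

**Proof.** Bernoulli's inequality $u^N\ge1+N(u-1)$, valid for $u\ge0$, gives

$$
2>(S\mu)^N+\bigl(1+(S-1)\mu\bigr)^N\ge2+N\bigl((2S-1)\mu-1\bigr).
$$

Thus $(2S-1)\mu<1$. Since $S_n\le S$ and $\mu_n\le\mu$, theorem 1 applies. ∎

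The settings of $\epsilon$ and $K_{\max}$, which only prevent early stopping, are implicit in the original statement. So is the convention $S=\max_nS_n$ in the lower bound. Without it that bound is false: a single atom is $(S,\dots,S)$-block sparse for every $S$ and is recovered in one iteration.

## 4 Sharpness of the Bounds

Condition 1.1 forces $(S-1)\mu<2^{1/N}-1$, and the right-hand side tends to zero as $N$ grows. Condition 3.1 has no such dependence. For instance, with $N=3$ and $\mu=0.01$, condition 1.1 admits $S\le26$, while condition 3.1 admits $S\le50$. The next result shows that the threshold is exact. Its first part extends to arrays a fact known for vectors (Cai, Wang, & Xu, 2010).

**Proposition 1** *(sharpness). Let $N,S\ge1$.*

*(a) There are dictionaries with unit-norm columns and $(2S-1)\mu_n=1$ for all $n$, for which two different $(S,\dots,S)$-block sparse cores represent the same signal.*

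*(b) When $S_1=\cdots=S_N=S$, each bound in equation 3.2 is attained by some instance satisfying the hypotheses of theorem 1.*

**Proof.** (a) In every mode, take as columns the unit vectors $\mathbf d_1,\dots,\mathbf d_{2S}\in\mathbb R^{2S-1}$ forming a regular simplex centered at the origin. Their pairwise inner products equal $-1/(2S-1)$ and their sum is zero, so

$$
\mathbf v=\mathbf d_1+\cdots+\mathbf d_S=-(\mathbf d_{S+1}+\cdots+\mathbf d_{2S}).
$$

Hence $\mathbf v\circ\cdots\circ\mathbf v$ has one representation supported on $\{1,\dots,S\}^N$ and another supported on $\{S+1,\dots,2S\}^N$.

(b) Take identity dictionaries, so that each iteration selects a largest entry of $\underline{\mathbf X}$, in absolute value, outside the current block. If the nonzero entries are at $(i,\dots,i)$ for $i=1,\dots,S$, then $K=S$. Now let $x_{1\cdots1}=2$, let $x_{\mathbf i}=1$ when $\mathbf i\in\{1,\dots,S\}^N$ differs from $(1,\dots,1)$ in exactly one index, and let all other entries vanish. The first iteration selects $(1,\dots,1)$ and each later one adds exactly one index, so $K=1+N(S-1)$. ∎

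## 5 Conclusion

The selection step of N-BOMP can be analyzed one mode at a time, and inequality 3.3 is the only estimate on correlations that is needed. This proves the guarantee of Caiafa and Cichocki. It also shows that, for noiseless data, the classical coherence condition for vectors suffices in each mode separately, whatever the number of modes.

## Appendix: An Example Concerning the Original Argument

Nothing above depends on this appendix. The original proof bounds the correlation at competing positions by $(S\mu)^N\max_{\mathbf i}|x_{\mathbf i}|$, and concludes that the position of the largest coefficient is selected first (Caiafa & Cichocki, 2013, equations 6.9 and 6.4). Both claims can fail under condition 1.1, even if only positions outside the block are counted as competitors.

Let $N=S=2$ and

$$
\mathbf G=\frac14\begin{pmatrix}4&-1&1\\-1&4&1\\1&1&4\end{pmatrix},\qquad
\mathbf X=\begin{pmatrix}16&15&0\\15&-15&0\\0&0&0\end{pmatrix}.
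$$

The matrix $\mathbf G$ is positive definite by diagonal dominance, so we may take $\mathbf D_1=\mathbf D_2=\mathbf G^{1/2}$. Then $\mu=1/4$, and condition 1.1 reads $1/4<7/16$. The correlations at the first iteration are

$$
\mathbf G\mathbf X\mathbf G=\frac1{16}\begin{pmatrix}121&251&124\\251&-344&-31\\124&-31&31\end{pmatrix}.
$$

Position $(3,1)$ is outside the support block. Its correlation, $124/16$, exceeds both the claimed bound $(S\mu)^2\cdot16=4$ and the correlation $121/16$ at the largest coefficient. Sharper estimates therefore cannot rescue a comparison with the largest coefficient of the core. Inequality 3.3 compares a position with another one on the same coordinate line. Here $(3,1)$ is beaten by $(2,1)$, and the algorithm selects $(2,2)$, which is inside the block.

## References

Bruckstein, A. M., Donoho, D. L., & Elad, M. (2009). From sparse solutions of systems of equations to sparse modeling of signals and images. *SIAM Review*, *51*(1), 34–81.

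Cai, T. T., Wang, L., & Xu, G. (2010). Stable recovery of sparse signals and an oracle inequality. *IEEE Transactions on Information Theory*, *56*(7), 3516–3522.

Caiafa, C. F., & Cichocki, A. (2013). Computing sparse representations of multidimensional signals using Kronecker bases. *Neural Computation*, *25*(1), 186–220.

Elvira, C., Gribonval, R., Soussen, C., & Herzet, C. (2021). When does OMP achieve exact recovery with continuous dictionaries? *Applied and Computational Harmonic Analysis*, *51*, 374–413. arXiv:1904.06311.

Friedland, S., Li, Q., & Schonfeld, D. (2014). Compressive sensing of sparse tensors. *IEEE Transactions on Image Processing*, *23*(10), 4438–4447.

He, Y., & Joseph, G. (2024). *A hierarchical view of structured sparsity in Kronecker compressive sensing.* arXiv:2409.08699.

Lu, L., Wang, Z., Gao, Z., Chen, S., & Poor, H. V. (2024). Block-sparse tensor recovery. *IEEE Transactions on Information Theory*, *70*(12). arXiv:2402.02410.

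Tropp, J. A. (2004). Greed is good: Algorithmic results for sparse approximation. *IEEE Transactions on Information Theory*, *50*(10), 2231–2242.
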